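# Optimal Learning Curves for Efficient Rare Pattern Anomaly Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rare patterns can be detected from a sample whose size is proportional to the VC-dimension of the pattern space, provided that an oracle searches the space. We ask what can be learned without the oracle. The reference density is Gaussian, a pattern is a convex condition on a bounded number of projections, and the normal data may have any distribution on $\mathbb R^d$. We give a polynomial-time detector that uses $O(d^m\log d)$ samples and attains a loss given by a moment problem of order $2m$. Its construction does not depend on the pattern space. We prove that statistical query algorithms cannot improve this loss by any constant with $d^{m+1-\xi}$ samples, for any $\xi>0$, and we prove the corresponding bound for low-degree tests. The resulting learning curve is a staircase in $\log n/\log d$, and we determine the height of every step. For nearly empty halfspaces and centered stripes there is a single step, from useless to optimal, located by the zeros of the Hermite polynomials.

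## 1 INTRODUCTION

An anomaly detector sees a sample of normal data and must raise an alarm on points that come from somewhere else. Siddiqui, Fern, Dietterich and Das [25] asked how much data this takes in high dimension. In their framework of Rare Pattern Anomaly Detection (RPAD), a pattern is a subset of $\mathbb R^d$. It is rare if the data gives it much less probability than a reference density does. They bounded the sample complexity in terms of the VC-dimension of the pattern space, which is $O(d)$ for the halfspaces behind half-space mass [3] and the stripes behind LODA [24]. They also began an empirical study of learning curves.

Their algorithm calls an oracle that searches the pattern space. They expected this search to be hard in general and left it to heuristics. The later PIDForest [16] also approximates a rare pattern score without a guarantee. The motivating question therefore remains open for detectors that can actually be run. If the data has a rare pattern, how accurate can a polynomial-time detector be after $n$ samples?

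We answer this question for every pattern space obtained by rotating a fixed convex shape, under a Gaussian reference. Suppose that some pattern has probability at most $p$, and that a false alarm costs $\lambda$ times as much as a miss. For $n=d^{\kappa}$ with $m<\kappa<m+1$, the answer is a number $\Lambda_m(\lambda p)$ defined by a moment problem that does not involve $d$. The upper bound is unconditional. The lower bound holds in the statistical query and low-degree models, which are the usual evidence for such trade-offs. As an example, consider a nearly empty centered stripe. If its reference mass is $0.69$, then $O(d\log d)$ samples suffice to perform as well as the stripe itself. If the mass is $0.68$, then about $d^3$ samples are needed to achieve anything, and that many again suffice to match the stripe.

Two lines of prior work are closest. The first uses one-sided or sandwiching polynomials [14, 20] and gives polynomial-time learners from heavily contaminated or positive-only data [22, 23]. It is thus essentially known that some polynomial sample size suffices. Applied here at degree $2m$, that method fits about $d^{2m}$ coefficients. It guarantees only the upper bound in Lemma 2(b), which can be nearly trivial when our loss is optimal.

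The second line concerns Gaussian index models. Sharp sample exponents are known when the data is exactly Gaussian outside a hidden subspace [4, 5]. For Gaussian covariates with adversarial labels, exponents are known up to constant factors in several settings [7, 9, 11]. To our knowledge, no earlier result gives either the sharp exponent or the optimal loss at a given exponent for an arbitrary data distribution. Our lower bound uses the hidden-direction method of [10], in a conditional form as in [7]. The main work is to match it.

We make four contributions. First, we define the detection problem and the curve $\Lambda_m$ (Sections 2 and 3). Second, we give an algorithm, MOMENTTREE, that attains the curve (Section 4). Third, we prove the matching lower bound, which also applies to the original PAC-RPAD problem (Section 5). Fourth, we evaluate the curve for halfspaces and stripes (Section 6).

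## 2 RARE PATTERNS AND DETECTION LOSS

Normal data comes from an unknown distribution $P$ on $\mathbb R^d$. The reference $U$ is the standard Gaussian, a choice suggested in [25] for unbounded domains. We write $\gamma$ for the standard Gaussian on $\mathbb R^r$, and $\mu(g)$ for the integral of a function $g$ under a measure $\mu$.

A *shape* is a nonempty open convex set $K\subsetneq\mathbb R^r$, with $r$ fixed. Its pattern space $\mathcal H_K$ consists of the sets
$$h_W=\{x: Wx\in K\},\qquad W\in\mathbb R^{r\times d},\quad WW^\top=I.$$
Half-lines give halfspaces and intervals give stripes. Other shapes give oblique boxes and ellipsoids of bounded rank. Every pattern has reference mass $u=\gamma(K)$.

A pattern is *$\tau$-rare* if $P(h)/U(h)\le\tau$. For $p>0$, let $\mathcal P_d(K,p)$ be the set of all $P$ such that $P(h)\le p$ for some $h\in\mathcal H_K$. We assume nothing else about $P$.

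A PAC-RPAD algorithm [25] must, with probability $1-\delta$, detect every point that lies in a $\tau$-rare pattern and reject every point that lies in no $(\tau+\epsilon)$-rare pattern. This requirement does not control false alarms. For example, let $K=(-\theta,\theta)$. Let the first coordinate of $P$ have a fixed law with mass less than $\tau u$ on $[-\theta,\theta]$, and let the other coordinates be independent standard Gaussians. For a typical $x\sim P$, a rotation of $e_1$ through an angle $O(d^{-1/2})$ makes it orthogonal to $x$. The rotated stripe contains $x$ and is still $\tau$-rare for large $d$. So almost every normal point must be detected.

We therefore measure errors directly, letting $U$ play the role of the anomalies as in [26]. For a cost ratio $\lambda\ge1$, the *loss* of an alarm set $A$ is
$$L(A)=\lambda P(A)+U(A^c).$$
The set $A$ need not be a pattern. The empty set has loss $1$, and the rare pattern has loss at most $1-u+\lambda p$. The ideal loss is thus $\Lambda_\infty(\lambda p)$, where
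$$\Lambda_\infty(z)=\min\{1,\ 1-u+z\}.$$
Even a detector that knows $P$ cannot guarantee less. To see this, let $b=1$ outside a pattern $h$ and $b=\min\{1,\lambda p/u\}$ inside it. Let $P$ be $bU/\lambda$ plus an atom outside $h$. Then every $A$ has loss at least $U(b)=\Lambda_\infty(\lambda p)$.

## 3 THE LEARNING CURVE

For an open set $O\subseteq\mathbb R^r$ and an integer $m\ge0$, define
$$\pi_m(O)=\sup\{\gamma(q): q\text{ is a polynomial},\ \deg q\le 2m,\ q\le 1_O\}.$$
This is the mass that the Gaussian moments of order at most $2m$ force into $O$.

A learner may discover part of the orientation of a pattern. To describe this, let $\mathcal R$ be the compact set of symmetric $r\times r$ matrices with $0\preceq R\preceq I$, and put $\bar R=(I-R^2)^{1/2}$. We think of $Wx$ as $Rt+\bar Rs$, where $t$ is visible and $s$ is hidden. Let
$$K_{R,t}=\{s:Rt+\bar Rs\in K\},\qquad \psi_R(t)=\pi_m(K_{R,t}).$$

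**Definition 1.** *The learning curve of $K$ at order $m$ is*
$$\Lambda_m(z)=\sup\{\gamma(b):\ R\in\mathcal R,\ \ b:\mathbb R^r\to[0,1]\text{ measurable},\ \ \gamma(b\,\psi_R)\le z\}.$$

Informally, $b(t)$ is the fraction of the reference mass at $t$ that the normal data imitates. The imitation forces a fraction $\psi_R(t)$ of that data into the rare pattern, and $z$ is the budget for such data.

The next lemma is classical moment duality [18], in a form with bounded densities. It also shows that $\psi_R$ is measurable.

**Lemma 1.** *There are bounded functions $a_1,a_2,\ldots\ge0$ such that each measure $a_i\gamma$ has the same moments as $\gamma$ in degrees $0,\dots,2m+1$, and $\pi_m(O)=\inf_i\gamma(a_i1_O)$ for every open convex $O$.*

*Proof.* Let $\mathcal A$ be the set of all bounded $a\ge0$ with these moments. We show that $\pi_m(O)=\inf_{a\in\mathcal A}\gamma(a1_O)$. A countable $L^1(\gamma)$-dense subset of $\mathcal A$ then proves the lemma. One inequality follows from $\gamma(q)=\gamma(aq)\le\gamma(a1_O)$.

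For the other, let $\mathbf m(a)$ be the vector of moments of $a\gamma$ of degree at most $2m+1$, and let
$$v(y)=\inf\{\gamma(a1_O): a\ge0\text{ bounded},\ \mathbf m(a)=y\}.$$
The function $v$ is convex and nonnegative. The linear map $\mathbf m$ is onto, because no nonzero polynomial is orthogonal to all bounded functions. Small bounded perturbations of the constant $1$ therefore show that $v$ is finite near $y_0=\mathbf m(1)$. A subgradient at $y_0$ gives a polynomial $q$ of degree at most $2m+1$ such that
$$\gamma(a1_O)\ge v(y_0)+\gamma((a-1)q)\quad\text{for all bounded }a\ge0.$$

Taking $a=0$ gives $\gamma(q)\ge v(y_0)$. Taking large multiples of indicators gives $q\le1_O$ almost everywhere. Every point outside $O$ lies in a closed halfspace disjoint from $O$, so continuity gives $q\le 1_O$ everywhere. A polynomial that is bounded above cannot have odd degree. Hence $\deg q\le2m$ and $\pi_m(O)\ge v(y_0)$. □

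**Lemma 2.** *Let $z>0$.*

*(a) $\Lambda_m(z+\Delta)\le\Lambda_m(z)+\Delta/z$ for all $\Delta\ge0$.*

*(b) $\Lambda_\infty(z)\le\Lambda_m(z)\le1-\pi_m(K)+z$. Moreover, $\Lambda_m(z)=1$ if and only if $z\ge\pi_m(K)$.*

*(c) $\Lambda_m(z)$ decreases to $\Lambda_\infty(z)$ as $m\to\infty$.*

*Proof.* For (a), multiply a feasible $b$ by $z/(z+\Delta)$.

For (b), the choice $R=I$ has $\psi_R=1_K$ and gives the lower bound. If $q\le1_K$, then $q(Rt+\bar R\,\cdot)\le 1_{K_{R,t}}$. Averaging over $t$ gives $\gamma(\psi_R)\ge\pi_m(K)$. So every feasible $b$ satisfies
$$1-\gamma(b)\ge\gamma((1-b)\psi_R)\ge\pi_m(K)-z.$$
If $z\ge\pi_m(K)$, then $R=0$ and $b=1$ are feasible.

For (c), note that $\pi_m$ increases with $m$. Distributions that match more and more Gaussian moments converge weakly to $\gamma$. Since $K$ is open, Lemma 1 gives $\pi_m(K)\to u$, and (b) completes the proof. □

## 4 FINITE SAMPLE COMPLEXITY OF AN EFFICIENT DETECTOR

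Our detector is a decision tree of constant depth. As in [25], it detects a point when the normalized frequency of its leaf is small. We first show how to learn one split, and then analyze the tree. Running times count real arithmetic operations and eigendecompositions.

### 4.1 LEARNING ONE SPLIT

The next lemma competes with quadratic forms in $D$ features using about $D$ samples, although such forms have about $D^2$ coefficients. Only one of the two distributions needs a moment bound. We write $\|M\|_*$ for the trace norm and $q_+=\max\{q,0\}$.

**Lemma 3.** *Let $\mu,\nu$ be distributions, and let $\varphi$ be a map into $\mathbb R^D$ with $\nu(\varphi\varphi^\top)\preceq BI$. Let $B,C\ge1$ and $0<\eta<1$. There is a procedure that uses $T=O(B^2C^2\eta^{-4}D\log 2D)$ samples from each distribution, runs in time polynomial in $T$, and returns a random set $S$ such that*
$$\mathbb E[\nu(S)-\mu(S)]\ge\nu(q)-\mu(q_+)-\eta$$
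*for every $q=\varphi^\top M\varphi$ with $M$ symmetric, $\|M\|_*\le C$ and $q\le1$.*

The proof uses matrix multiplicative weights, which has been applied to matrix prediction [17] and outlier scoring [12]. We need its standard regret bound [1]. Let $G_1,\dots,G_T$ be symmetric $2D\times2D$ matrices with $\sigma\|G_i\|\le1$. Let $Y_i$ be $\exp(\sigma\sum_{l<i}G_l)$, normalized to have trace one. Then every $Y\succeq0$ of trace one satisfies
$$\sum_i\langle Y-Y_i,G_i\rangle\le\frac{\ln 2D}{\sigma}+\sigma\sum_i\langle Y_i,G_i^2\rangle.\tag{1}$$
For arbitrary $\mu$ the last sum could be large. We will leave the responsible points out of $S$, which costs nothing under $\mu$ and little under $\nu$.

*Proof.* Set
$$H=6B/\eta,\qquad \sigma=\eta/(12CDH^2),\qquad T=\lceil3C\ln(2D)/(\sigma\eta)\rceil.$$
Let $Z=\operatorname{diag}(\varphi\varphi^\top,-\varphi\varphi^\top)$ and $|Z|=\operatorname{diag}(\varphi\varphi^\top,\varphi\varphi^\top)$. Write $M=M_+-M_-$ for the positive and negative parts of $M$. Then $q=C\langle Y,Z\rangle$, where $Y=\operatorname{diag}(M_++cI,M_-+cI)/C$ and $c\ge0$ is chosen to make the trace one.

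In round $i$, put $v_i(x)=C\langle Y_i,Z(x)\rangle$. Call $x$ *wild* if $|\varphi(x)|^2>DH$ or $\langle Y_i,|Z(x)|\rangle>H$. By Markov's inequality, the wild points have $\nu$-mass at most $2B/H=\eta/3$. Let $g_i$ be $0$ at wild points, and let it be $v_i$ clipped to $[0,1]$ elsewhere.

Draw $x\sim\nu$ and $x'\sim\mu$. Set $e=1$ if $x$ is not wild and $v_i(x)<1$. Set $e'=1$ if $x'$ is not wild and $v_i(x')>0$. Otherwise these coefficients are $0$. Update with $G_i=eZ(x)-e'Z(x')$. Checking each case gives
$$q(x)\le g_i(x)+e\,(q(x)-v_i(x))+1\{x\text{ is wild}\},$$
$$-q_+(x')\le-g_i(x')-e'(q(x')-v_i(x')).$$
The function $g_i$ is fixed before $x$ and $x'$ are drawn. Adding the two inequalities and taking expectations yields
$$\nu(q)-\mu(q_+)\le\mathbb E[\nu(g_i)-\mu(g_i)]+C\,\mathbb E\langle Y-Y_i,G_i\rangle+\eta/3.\tag{2}$$

Wild points do not enter $G_i$, so $\|G_i\|\le2DH\le1/\sigma$. We also have $Z^2=|\varphi|^2|Z|$ and $G_i^2\preceq2eZ(x)^2+2e'Z(x')^2$, so $\langle Y_i,G_i^2\rangle\le4DH^2$. By (1), the middle term of (2) averages to at most $2\eta/3$ over the rounds.

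Return $S=\{g_i>\zeta\}$, with $i$ uniform in $\{1,\dots,T\}$ and $\zeta$ uniform in $[0,1]$. Then $\mathbb E[\nu(S)-\mu(S)]$ is the average of the first term on the right of (2). □

### 4.2 GROWING THE TREE

Table 1 gives the algorithm. Step 1(a) finds the directions on which the current cells depend, using an influence matrix as in [6, 8]. It needs no data. The next splits are then allowed to depend on those directions through a fine grid. The analysis uses the potential function of Kearns and Mansour [21], and is related in spirit to multicalibrated partitions [15].

**Table 1: MOMENTTREE Algorithm**

> **Input:** order $m$, depth $J$, resolution $k$, cost ratio $\lambda$.
>
> **1.** Start with the partition $\Pi_0=\{\mathbb R^d\}$. For $j=0,\dots,J-1$, form $\Pi_{j+1}$ as follows.
>
> **(a) Directions.** For independent $X_0,X_1,X_2\sim U$, let
> $$\Gamma=\mathbb E\Big[X_1X_2^\top\,1\big\{\tfrac{X_0+X_1}{\sqrt2}\text{ and }\tfrac{X_0+X_2}{\sqrt2}\text{ lie in the same cell of }\Pi_j\big\}\Big].$$
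> Let $\widehat\Gamma$ be the symmetrized average over $d^2k^3$ simulated triples. Let $V$ be the span of its top $k$ eigenvectors.
>
> **(b) Features.** Cut $[-k,k]^k\subset V$ into $N=(2k^3)^k$ equal cubes. The vector $\varphi(x)$ has one block per cube. If the projection of $x$ onto $V$ lies in a cube, that block lists the orthonormal Hermite polynomials in $x$ of degree at most $m$. All other blocks are zero.
>
> **(c) Splits.** Take $T$ from Lemma 3 with $B=k$, $C=Nk$ and $\eta=1/k$. Draw $2kT$ fresh points from each of $P$ and $U$. If a cell $c$ receives at least $T$ points of each kind, run Lemma 3 on the first $T$ of each, with $\mu=P(\cdot\mid c)$ and $\nu=U(\cdot\mid c)$. Split $c$ by the returned set $S_c$.
>
> **2.** Estimate $P(c)$ and $U(c)$ for all $c\in\Pi_J$ from $k$ fresh points of each kind.
>
> **Decision rule:** detect $x$ if its leaf $c$ satisfies $\lambda\widehat P(c)<\widehat U(c)$.

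**Theorem 1.** *Fix a shape $K$, $p>0$, $\lambda\ge1$, $m\ge1$, $0<\epsilon<1$ and $J\ge18/(p\epsilon)^2$. For every sufficiently large $k$, every $d\ge2k$ and every $P\in\mathcal P_d(K,p)$, the alarm set $A$ of* MOMENTTREE *satisfies*
$$\mathbb E\,L(A)\le\Lambda_m(\lambda p)+\epsilon.$$
*For fixed $m,J,k$, the algorithm uses $O(d^m\log d)$ samples from $P$ and time $d^{O(m)}$.*

By Markov's inequality, one run has loss at most $\Lambda_m(\lambda p)+2\epsilon$ with probability at least $\epsilon/3$. Choosing among $O(\epsilon^{-1}\log(1/\delta))$ runs on held-out data therefore gives loss at most $\Lambda_m(\lambda p)+3\epsilon$ with probability $1-\delta$.

The proof needs a finite supply of polynomials that nearly attain $\psi_R$.

**Lemma 4.** *For $m\ge1$, the function $(R,t)\mapsto\psi_R(t)$ is lower semicontinuous. For every $\epsilon_0>0$ there are $\kappa>0$ and a finite list of pairs $(R,Q)$ with the following properties.*

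*(i) For each $t$, $Q(t,\cdot)$ is one of finitely many polynomials of degree at most $2m$. The choice depends only on which of finitely many balls contain $t$.*

*(ii) The function $\bar Q(t)=\gamma(Q(t,\cdot))$ satisfies $\gamma(|\psi_R-\bar Q|)\le\epsilon_0$.*

*(iii) For every $R'\in\mathcal R$, some listed pair satisfies $Q(t',s)\le1_K(R't+\bar R's)$ for all $s$ and all $|t-t'|\le\kappa$.*

*Proof.* Let $q_0\le1_{K_{R,t_0}}$ have degree at most $2m$. Put $q=q_0-\eta(1+|s|^2)$, with $\eta>0$ arbitrarily small. Then $\{q\ge0\}$ is a compact subset of $K_{R,t_0}$. Since $K$ is open, there is $\kappa_0>0$ such that $q\le1_{K_{R',t}}$ whenever $\|R'-R\|\le2\kappa_0$ and $|t-t_0|\le2\kappa_0$. This proves lower semicontinuity. Associate with $q$ the open ball of radius $\kappa_0$ about $t_0$.

Fix $R$. For each rational $v>0$, the set $\{\psi_R>v\}$ is covered by countably many such balls whose polynomials have $\gamma(q)>v$. We thus obtain a countable family $(B_i,q_i)$ with $\psi_R=\sup_i\gamma(q_i)1_{B_i}$, where an empty supremum is $0$. By monotone convergence, a finite subfamily comes within $\epsilon_0$ of $\psi_R$ in $L^1(\gamma)$.

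Among the members of this subfamily with $t\in B_i$, let $Q(t,\cdot)$ be the first $q_i$ of largest mean. Let it be $0$ if there is no such member. Then (i) and (ii) hold. The inequality in (iii) holds for some $\kappa>0$ and all $R'$ in a neighborhood of $R$. Finitely many of these neighborhoods cover $\mathcal R$, and we take the smallest of their values of $\kappa$. □

*Proof of Theorem 1.* The resource bounds follow from $D=N\binom{d+m}{m}$.

Fix $h=h_W$ with $P(h)\le p$. Apply Lemma 4 with $\epsilon_0=\epsilon\lambda p/3$, and take $k\ge\max\{r,1/\kappa\}$. Below, $o(1)$ denotes a quantity that tends to $0$ as $k\to\infty$, uniformly in $d$, in $P$ and in the history of the algorithm.

For a cell $c$, let $\omega_c=\min\{U(c),\lambda P(c)\}$. The best union of cells of a partition $\Pi$ has loss
$$L(\Pi)=\sum_{c\in\Pi}\omega_c\le1.$$
Refinement cannot increase this quantity. Let $\Delta_c=|U(S_c\mid c)-P(S_c\mid c)|$, with $\Delta_c=0$ if $c$ is not split. We will show that $L(\Pi_j)$ can exceed $\Lambda_m(\lambda p)$ appreciably only if the $\Delta_c$ at level $j$ are large.

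**Step 1: the cells depend little on $V^\perp$.** For bounded $f$, let $\tilde f(x)=\mathbb Ef((x+X_1)/\sqrt2)$ and $\Gamma(f)=U(\nabla\tilde f\,\nabla\tilde f^\top)$. Since $\nabla\tilde f(x)=\mathbb E[X_1f((x+X_1)/\sqrt2)]$, we have $\Gamma=\sum_{c\in\Pi_j}\Gamma(1_c)$. In any orthonormal coordinates, the Hermite coefficients $\hat f(\mathbf n)$ satisfy
$$\Gamma(f)_{ll}=\sum_{\mathbf n}n_l\,2^{-|\mathbf n|}\hat f(\mathbf n)^2.\tag{3}$$
Hence $\operatorname{tr}\Gamma(f)\le U(f^2)$ and $\operatorname{tr}\Gamma\le1$.

We have $\mathbb E\|\widehat\Gamma-\Gamma\|_F^2\le k^{-3}$, so $\|\widehat\Gamma-\Gamma\|\le1/k$ with probability at least $1-1/k$. On this event, Weyl's inequality gives
$$w^\top\Gamma w\le3/k\quad\text{for all unit vectors }w\perp V.\tag{4}$$
In Steps 2 to 4 we condition on $\Pi_j$ and on a $V$ that satisfies (4).

**Step 2: a comparison function.** Both $V$ and $V^\perp$ have dimension at least $r$. Take the polar decompositions of the restrictions of $W$ to these two spaces. They give
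$$Wx=R't+\bar R's,\qquad t=W_1x,\quad s=W_2x,$$
where $R'\in\mathcal R$, the rows of $W_1$ are orthonormal in $V$, and the rows of $W_2$ are orthonormal in $V^\perp$. Let $(R,Q)$ be the pair that Lemma 4(iii) provides for $R'$.

If $x$ projects into a grid cube with center $x^\circ$, put $q(x)=Q(W_1x^\circ,s)$. Otherwise put $q(x)=0$. The cubes have diameter at most $1/k$, so $q\le1_h$ everywhere.

Each of the finitely many polynomials in Lemma 4 is a fixed quadratic form in the Hermite polynomials of $s$ of degree at most $m$. The latter are orthonormal linear combinations of the Hermite polynomials of $x$, so passing from $s$ to $x$ preserves the trace norm of the form. For large $k$ it follows that $q=\varphi^\top M\varphi$ with $M$ block diagonal and $\|M\|_*\le Nk$.

The values $q(x)$ and $Q(t,s)$ differ only if $x$ projects outside the grid, or if $t$ is within $1/k$ of the boundary of one of the balls. Under $U$, this event has probability $o(1)$ and is independent of $s$. Therefore
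$$U(|q-Q|)=o(1).\tag{5}$$

**Step 3: the splits bound $q$ from above.** Call a cell *heavy* if $P(c)\ge1/k$ and $U(c)\ge1/k$. The matrix $U(\varphi\varphi^\top)$ is block diagonal and at most $I$. So a heavy cell satisfies the hypothesis of Lemma 3 with $B=k$. By Chebyshev's inequality, it receives too few points with probability at most $4/T\le4/k$. Since $q_+\le1_h$, Lemma 3 gives
$$U(q\mid c)\le P(h\mid c)+\mathbb E\Delta_c+5/k.$$

Define the weight function
$$\alpha=\sum_{c\text{ heavy}}\frac{\omega_c}{U(c)}\,1_c.$$
It takes values in $[0,1]$, and $U(\alpha)\ge L(\Pi_j)-\lambda2^J/k$. Multiply the bound for each heavy cell by $\omega_c\le\lambda P(c)$ and sum. This gives
$$U(\alpha q)\le\lambda p+\mathbb E\sum_{c\in\Pi_j}\omega_c\Delta_c+5/k.\tag{6}$$

**Step 4: the weights give a feasible point in Definition 1.** Let $F=Q-\bar Q$, and use orthonormal coordinates that begin with $(t,s)$. Every Hermite term of $F$ has positive degree in $s$. By Cauchy–Schwarz, $\Gamma(\alpha)\preceq2^J\Gamma$.

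Split $F$ at degree $l=\lfloor\frac12\log_2k\rfloor$, and let $F^{>l}$ be the part of higher degree. By (3) and (4), the squared Hermite coefficients of $\alpha$ that have total degree at most $l$ and positive degree in $s$ sum to at most $3r2^{J+l}/k$. Hence
$$|U(\alpha F)|\le\|F^{>l}\|_2+\|F\|_2\sqrt{3r2^{J+l}/k}=o(1),\tag{7}$$
because $F$ belongs to a fixed finite list of square-integrable functions.

Let $b(t)=\mathbb E_U[\alpha\mid t]$, so that $0\le b\le1$ and $\gamma(b)=U(\alpha)$. Combining (5), (6), (7) and Lemma 4(ii), we get
$$\gamma(b\psi_R)\le\lambda p+\epsilon_0+\mathbb E\sum_{c}\omega_c\Delta_c+o(1).$$
Definition 1 and Lemma 2(a) now give
$$L(\Pi_j)\le\Lambda_m(\lambda p)+\frac{\epsilon_0+\mathbb E\sum_{c\in\Pi_j}\omega_c\Delta_c}{\lambda p}+o(1).\tag{8}$$
We remove the conditioning by taking expectations. The event on which (4) fails adds at most $1/k$.

**Step 5: the splits are small on average.** The potential $\Phi_j=\sum_{c\in\Pi_j}\sqrt{P(c)U(c)}$ lies in $[0,1]$. For $a,a'\in[0,1]$, the standard comparison of Hellinger and total variation distances gives
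$$1-\sqrt{aa'}-\sqrt{(1-a)(1-a')}\ge\tfrac12(a-a')^2.$$
Thus $\Phi_j-\Phi_{j+1}\ge\frac12\sum_c\sqrt{P(c)U(c)}\,\Delta_c^2$. Since $\omega_c\le\sqrt{\lambda P(c)U(c)}$, Cauchy–Schwarz gives
$$\sum_{c\in\Pi_j}\omega_c\Delta_c\le\sqrt{2\lambda(\Phi_j-\Phi_{j+1})}.$$
The average of the right side over $j<J$ is at most $\sqrt{2\lambda/J}\le\epsilon\lambda p/3$. Averaging (8) and using $L(\Pi_J)\le L(\Pi_j)$, we obtain
$$\mathbb EL(\Pi_J)\le\Lambda_m(\lambda p)+2\epsilon/3+o(1).$$

Finally, the empirical decision at a leaf $c$ exceeds $\omega_c$ by at most $\lambda|\widehat P(c)-P(c)|+|\widehat U(c)-U(c)|$. The expected total is at most $(\lambda+1)2^J/\sqrt k=o(1)$. □

## 5 A MATCHING LOWER BOUND

A detector that works by monitoring frequencies is naturally modeled as a statistical query algorithm. The oracle $\mathrm{VSTAT}(n)$ of [13] stands for a sample of size $n$. Given a function $g$ with values in $[0,1]$, it returns $P(g)$ up to an error of
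$$\max\Big\{1/n,\ \sqrt{P(g)(1-P(g))/n}\Big\}.$$
The algorithm may choose its queries adaptively, and its computation is unrestricted.

**Theorem 2.** *Fix a shape $K$, $p>0$, $\lambda\ge1$, $m\ge0$ and $\epsilon,\xi\in(0,1)$. Let $n=\lfloor d^{m+1-\xi}\rfloor$ and $c=\xi/(2m+2)$. There are a distribution $P_0$ and a random distribution $P_\Theta\in\mathcal P_d(K,p)$ such that the following hold as $d\to\infty$.*

*(a) Under $P_0$, every alarm set has loss at least $\Lambda_m(\lambda p)-\epsilon$.*

*(b) There is a $\mathrm{VSTAT}(n)$ oracle for $P_\Theta$ against which every algorithm with at most $\exp(d^c)$ queries has loss at least $\Lambda_m(\lambda p)-2\epsilon$ under $P_\Theta$, with probability $1-o(1)$.*

*(c) Let $F$ be a statistic of $n$ points that is a sum of square-integrable terms under $P_0^n$, each depending on at most $d^c$ of the points. Then*
$$|\mathbb E_\Theta P_\Theta^n(F)-P_0^n(F)|\le o(1)\sqrt{\operatorname{Var}_{P_0^n}F}.$$

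By (a), any detector that beats the curve yields a test between $P_0$ and $P_\Theta$: we estimate its loss on held-out points. Part (c) says that no polynomial of degree $d^c$ separates these cases. Neither (b) nor (c) is a theorem about all polynomial-time algorithms, and low-degree predictions have known exceptions [19]. As with the spectral algorithms of [4, 5], MOMENTTREE reads individual samples and is not claimed to be a $\mathrm{VSTAT}(n)$ algorithm.

*Proof.* **Construction.** Choose $(R,b)$ within $\epsilon/3$ of the supremum defining $\Lambda_m(\lambda p)$. Multiply $b$ by $1-\epsilon/3$, so that $\gamma(b\psi_R)<\lambda p$.

For each $t$, let $a(t,\cdot)$ be the first function $a_i$ from Lemma 1 for which $\gamma(a_i1_{K_{R,t}})$ exceeds $\psi_R(t)$ by less than $\frac12(\lambda p-\gamma(b\psi_R))$. Where this index exceeds a large constant, reset $b=0$ and $a=1$. We obtain a constant $B\ge1$ with $0\le a\le B$, and
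$$\gamma(b)\ge\Lambda_m(\lambda p)-\epsilon,\qquad \iint b(t)\,a(t,s)\,1_K(Rt+\bar Rs)\,d\gamma(s)\,d\gamma(t)<\lambda p.\tag{9}$$

Write $x=(x_0,t,y)\in\mathbb R\times\mathbb R^r\times\mathbb R^{d'}$, where $d'=d-r-1$. Let $\Theta$ be a uniformly random $r\times d'$ matrix with orthonormal rows. For a small constant $\eta>0$, put $x_*=(1/\eta,0,0)$ and $\beta=1-\gamma(b)/\lambda$. Define
$$P_0=\tfrac1\lambda b(t)\,U+\beta\delta_{x_*},\qquad P_\Theta=\tfrac1\lambda b(t)\,a(t,\Theta y)\,U+\beta\delta_{x_*}.$$

To exhibit the rare pattern, fix $v\notin K$ and let
$$Wx=\eta x_0v+(I-\eta^2vv^\top)^{1/2}(Rt+\bar R\,\Theta y).$$
Then $WW^\top=I$ and $Wx_*=v\notin K$. The mass $P_\Theta(h_W)$ depends on neither $d$ nor $\Theta$. Since $\gamma(\partial K)=0$, it converges to $1/\lambda$ times the integral in (9) as $\eta\to0$. So $P_\Theta\in\mathcal P_d(K,p)$ for a suitable $\eta$.

Part (a) follows from $\lambda P_0(A)+U(A^c)\ge U(b1_A)+U(b1_{A^c})=\gamma(b)$.

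**Correlations.** Let $\ell_\Theta=dP_\Theta/dP_0-1$, and take inner products in $L^2(P_0)$. We claim that
$$|\langle\ell_\Theta,\ell_{\Theta'}\rangle|\le B^2\|\Theta\Theta'^\top\|^{2m+2}.\tag{10}$$
Indeed, $\ell_\Theta$ vanishes at $x_*$, and each $a(t,\cdot)-1$ has only Hermite terms of degree at least $2m+2$. Rotate $\Theta y$ and $\Theta'y$ using the singular value decomposition of $\Theta\Theta'^\top$. Their coordinates then form independent pairs, whose correlations are the singular values $\sigma_l$. Hermite polynomials with different indices are uncorrelated, and those with the same index $\mathbf n$ have correlation $\prod_l\sigma_l^{n_l}$. Cauchy–Schwarz gives (10).

For independent $\Theta$ and $\Theta'$, each entry of $\Theta\Theta'^\top$ is distributed as one coordinate of a random unit vector. Hence
$$\Pr[\|\Theta\Theta'^\top\|>z]\le2r^2\exp(-d'z^2/(2r^2)).\tag{11}$$

**Part (b).** The oracle answers $P_0(g)$ whenever that answer is permitted, and $P_\Theta(g)$ otherwise. Fix $g$ and suppose that $P_0(g)$ is not permitted. With $\Delta=|P_\Theta(g)-P_0(g)|$, we then have
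$$\operatorname{Var}_{P_0}g\le P_\Theta(g)(1-P_\Theta(g))+\Delta<2n\Delta^2.$$
So the standardization $\tilde g$ of $g$ under $P_0$ satisfies $|\langle\ell_\Theta,\tilde g\rangle|>(2n)^{-1/2}$.

Let $\mathcal E$ be the set of $\Theta$ for which this holds with a given sign. If $\Pr[\mathcal E]>0$, then (10) gives
$$\frac1{2n}\le\big\|\mathbb E[\ell_\Theta\mid\mathcal E]\big\|^2\le\frac1{4n}+\frac{B^2}{\Pr[\mathcal E]^2}\Pr\Big[B^2\|\Theta\Theta'^\top\|^{2m+2}>\frac1{4n}\Big].$$
By (11), $\Pr[\mathcal E]\le\exp(-\Omega(d^{2c}))$.

Now fix the algorithm's random seed and run it on the answers $P_0(g)$. Its queries and its output $A$ do not depend on $\Theta$. Take a union bound over these queries and $1_A$. With probability $1-o(1)$, the run on $P_\Theta$ is identical and $|P_\Theta(A)-P_0(A)|\le n^{-1/2}$. Part (a) completes the argument.

**Part (c).** The likelihood ratio of $\mathbb E_\Theta P_\Theta^n$ to $P_0^n$ is $\sum_{S\subseteq[n]}\mathbb E_\Theta\prod_{i\in S}\ell_\Theta(x_i)$. Its terms are mutually orthogonal, and those with $|S|>d^c$ are orthogonal to $F$. The squared difference of the means is therefore at most $\operatorname{Var}_{P_0^n}F$ times
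$$\sum_{1\le j\le d^c}\binom nj\,\mathbb E\langle\ell_\Theta,\ell_{\Theta'}\rangle^j\le\sum_{1\le j\le d^c}\big(C'n(j/d)^{m+1}\big)^j\le\sum_{j\ge1}(C'd^{-\xi/2})^j=o(1).$$
Here $C'$ is a constant, and the first inequality follows from (10) by integrating (11). □

The same construction applies to the original problem of [25].

**Corollary 1.** *Suppose that $\pi_m(K)<\tau u$, $\tau+\epsilon<1$ and $\delta<1/2$. For large $d$, no algorithm that makes at most $\exp(d^c)$ queries to $\mathrm{VSTAT}(\lfloor d^{m+1-\xi}\rfloor)$ is PAC-RPAD for $\mathcal H_K$.*

*Proof.* Use the construction with $\lambda=1$, $p=\tau u$, $R=0$ and $b=1$. Then $P_0=U$, where a correct algorithm must detect no point. Under $P_\Theta$ it must detect all of $h_W$. The proof of (b) shows that the two outputs agree with probability $1-o(1)$. □

## 6 APPLICATION TO SPECIFIC PATTERN SPACES

By Lemma 2(b), the learning curve first drops below the trivial loss at the least $m$ with $\lambda p<\pi_m(K)$. We now locate this drop for nearly empty halfspaces and stripes, and show that it reaches the ideal loss at once.

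Here $r=1$, and we write $\rho\in[0,1]$ for $R$. Let $He_i$ be the monic Hermite polynomial of degree $i$ for $\gamma$.

**Lemma 5.** *(a) If $K$ contains no zero of $He_i$, then $\pi_i(K)=0$, and so $\Lambda_i\equiv1$.*

*(b) Let $m\ge1$. If $\pi_m(K_{\rho,t})>0$ for all $\rho<1$ and $t\in K$, then $\Lambda_m(z)\to1-u$ as $z\to0$.*

*Proof.* For (a), the case $i=0$ is immediate. Otherwise let $q\le1_K$ have degree at most $2i$. We can write $q=c\,He_i^2+q_1$ with $c\le0$ and $\deg q_1<2i$. Gauss quadrature at the zeros of $He_i$ has positive weights and is exact for $q_1$. At these zeros $q_1=q\le0$. Hence $\gamma(q)\le\gamma(q_1)\le0$.

For (b), note that $\psi_1=1$ on $K$. For every compact $K'\subset K$, lower semicontinuity gives a constant $c>0$ with $\psi_\rho(t)\ge c$ on $[0,1]\times K'$. Thus $\Lambda_m(z)\le1-\gamma(K')+z/c$. Let $z\to0$ and then $\gamma(K')\to u$. The reverse inequality is in Lemma 2(b). □

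Since $\pi_i(K)\to u>0$, part (a) also shows that $K$ contains a zero of $He_i$ for all large $i$.

### 6.1 HALFSPACES

**Theorem 3.** *Let $K=(-\infty,\theta)$, and let $m$ be the least integer such that $K$ contains a zero of $He_m$. Then $\Lambda_{m-1}\equiv1$, and $\Lambda_m(z)\to1-u$ as $z\to0$.*

*Proof.* The first claim is Lemma 5(a). Let $\zeta$ be the smallest zero of $He_m$, so that $\zeta\le0$ and $\zeta<\theta$. For $\rho<1$ and $t<\theta$ we have $K_{\rho,t}=(-\infty,a)$, where
$$a\ge\theta(1-\rho)/\bar\rho>\zeta(1-\rho)/\bar\rho\ge\zeta.$$
Put $g=He_m/(s-\zeta)$. Since $He_m$ is orthogonal to $g$, we have $\gamma((a-s)g^2)=(a-\zeta)\gamma(g^2)>0$.

For small $\eta>0$, the polynomial $(a-s)(1-\eta(a-s))g^2$ therefore has degree $2m$ and positive mean. It is positive only inside $(a-1/\eta,a)$, so a small positive multiple lies below $1_{K_{\rho,t}}$. Lemma 5(b) applies. □

### 6.2 STRIPES

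**Theorem 4.** *Let $K=(-\theta,\theta)$, and let $m$ be the least odd integer such that $K$ contains a zero of $He_{m+1}$. Then $\Lambda_{m-1}\equiv1$, and $\Lambda_m(z)\to1-u$ as $z\to0$.*

*Proof.* By minimality, $K$ contains no zero of $He_{m-1}$, which gives the first claim. Let $\pm\zeta\in K$ be zeros of $He_{m+1}$. They are distinct because $m+1$ is even. The polynomial $g=He_{m+1}/(s^2-\zeta^2)$ is even, and orthogonality gives $\gamma(s^2g^2)=\zeta^2\gamma(g^2)$.

For $\rho<1$ and $|t|<\theta$ we have $K_{\rho,t}=(-a',a)$, where
$$aa'=\frac{\theta^2-\rho^2t^2}{1-\rho^2}\ge\theta^2>\zeta^2.$$
The polynomial $(a-s)(s+a')g^2$ has degree $2m$ and is positive only inside this interval. Its odd part integrates to zero, so its mean is $(aa'-\zeta^2)\gamma(g^2)>0$. After scaling, Lemma 5(b) applies. □

Table 2 lists the first few exponents. In each row, for sufficiently small fixed $p$, the loss of MOMENTTREE is within $\epsilon$ of ideal after $O(d^m\log d)$ samples. With $d^{m-\xi}$ samples, the loss in Theorem 2 is that of never raising an alarm. Both pattern spaces have VC-dimension $O(d)$ throughout.

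**Table 2: Sample Exponents for Nearly Empty Patterns of Reference Mass $u$ (Thresholds Rounded)**

| Halfspaces | Exponent | Centered stripes | Exponent |
|---|---|---|---|
| $u>0.5$ | 1 | $u>0.683$ | 1 |
| $0.159<u\le0.5$ | 2 | $0.542<u\le0.683$ | 3 |
| $0.042<u\le0.159$ | 3 | $0.463<u\le0.542$ | 5 |
| $0.010<u\le0.042$ | 4 | $0.410<u\le0.463$ | 7 |

Off-center stripes show that Definition 1 needs intermediate values of $R$. Take $m=1$, $K=(-2,\frac12+\eta)$ and $\rho=\sqrt\eta$. For each fixed $t>0$ and small $\eta$, the slice $K_{\rho,t}=(-a',a)$ has $aa'\le1$. The mean-zero law on $\{-a',1/a'\}$ has variance one and avoids this slice, so $\psi_\rho(t)=0$. Hence $\Lambda_1(z)\ge\frac12-o(1)$ as $\eta\to0$, uniformly in $z$. For fixed small $\eta$ and $z\to0$, the choice $R=1$ gives only $1-u\approx0.33$, and $R=0$ gives $z/\pi_1(K)\to0$.

## 7 SUMMARY

The VC-dimension describes rare pattern detection when the pattern space can be searched for free. We have shown that a moment problem takes its place when the detector must be efficient. One tree-based algorithm attains the loss $\Lambda_m(\lambda p)$ from $O(d^m\log d)$ samples of an arbitrary distribution. In the statistical query and low-degree models, this loss cannot be improved until the sample size reaches the next power of $d$. In those models, nearly linear samples are useful exactly when second moments already expose the rare pattern, that is, when $\lambda p<\pi_1(K)$.

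The result concerns exponents. The constants in Theorem 1 come from a compactness argument, and we make no claim of practical efficiency. The curves for full-rank ellipsoids, for rectangles of unbounded depth and for non-Gaussian references remain open.

## References

[1] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *Journal of the ACM*, 63(2), 2016.

[2] M. Brennan, G. Bresler, S. B. Hopkins, J. Li, and T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. In *COLT*, 2021. (Source of the notion of degree used in Theorem 2(c).)

[3] B. Chen, K. M. Ting, T. Washio, and G. Haffari. Half-space mass: a maximally robust and efficient data depth method. *Machine Learning*, 100:677–699, 2015.

[4] A. Damian, J. D. Lee, and J. Bruna. The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv preprint, 2025.

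[5] A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. In *COLT*, 2024.

[6] A. De, E. Mossel, and J. Neeman. Robust testing of low dimensional functions. In *STOC*, 2021.

[7] I. Diakonikolas, G. Iakovidis, D. M. Kane, and L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv preprint, 2025.

[8] I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. In *COLT*, 2021.

[9] I. Diakonikolas, D. M. Kane, T. Pittas, and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In *COLT*, 2021.

[10] I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

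[11] I. Diakonikolas, L. Ren, and N. Zarifis. Reliable learning of halfspaces under Gaussian marginals. In *NeurIPS*, 2024.

[12] Y. Dong, S. B. Hopkins, and J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. In *NeurIPS*, 2019.

[13] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 64(2), 2017.

[14] A. Gollakota, A. R. Klivans, and P. K. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. In *STOC*, 2023.

[15] P. Gopalan, O. Reingold, V. Sharan, and U. Wieder. Multicalibrated partitions for importance weights. In *ALT*, 2022.

[16] P. Gopalan, V. Sharan, and U. Wieder. PIDForest: Anomaly detection via partial identification. In *NeurIPS*, 2019.

[17] E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

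[18] K. Isii. On sharpness of Tchebycheff-type inequalities. *Annals of the Institute of Statistical Mathematics*, 14:185–197, 1962.

[19] H. Jia and A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594, 2026.

[20] V. Kanade and J. Thaler. Distribution-independent reliable learning. In *COLT*, 2014.

[21] M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *Journal of Computer and System Sciences*, 58(1):109–128, 1999.

[22] A. R. Klivans, K. Stavropoulos, K. Tian, and A. Vasilyan. The power of iterative filtering for supervised learning with (heavy) contamination. arXiv preprint, 2025.

[23] J. H. Lee, A. Mehrotra, and M. Zampetakis. Learning with positive and imperfect unlabeled data. arXiv preprint, 2025.

[24] T. Pevný. Loda: Lightweight on-line detector of anomalies. *Machine Learning*, 102(2):275–304, 2016.

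[25] M. A. Siddiqui, A. Fern, T. G. Dietterich, and S. Das. Finite sample complexity of rare pattern anomaly detection. In *UAI*, 2016.

[26] I. Steinwart, D. Hush, and C. Scovel. A classification framework for anomaly detection. *Journal of Machine Learning Research*, 6:211–232, 2005.
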